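# Finite-time breakdown and grid-scale jumps in the Hessian–Riemannian flow for time-dependent mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** On each fixed mesh, the Hessian–Riemannian flow (HRF) of Yan, Yang and Zhang is a globally convergent solver for time-dependent mean field games (MFGs). We ask whether its trajectories follow a regular continuum flow as the mesh is refined. The continuum HRF turns out to be a nonlinear wave system in artificial and physical time, with the initial–terminal conditions as boundary conditions. The discrete HRF is a perturbed Toda lattice, and it converges to the continuum flow while the latter is smooth. Smoothness, however, can be lost in finite time. For every monotone game with a strictly convex Hamiltonian and a smooth positive equilibrium, in any dimension and at any viscosity, there are smooth initial states arbitrarily close to the equilibrium from which no continuous entropy solution survives. The discrete algorithm shows the same effect. For an explicit open class of games, started from the constant-in-time extension of the data, it develops a jump of fixed size between consecutive density slices, however fine the mesh.

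**Keywords:** mean field games, monotone flows, continuum limit, singularity formation, Toda lattice

## 1. Introduction

This paper studies what becomes of the HRF for time-dependent MFGs when the mesh is refined. MFGs, introduced in [12, 14], model Nash equilibria among many small agents. On the torus $\mathbb T^d$, an equilibrium $z=(m,u)$ is a zero of the Hamilton–Jacobi–Bellman and Fokker–Planck (FP) residuals

$$
\begin{aligned}
r(z)&=\partial_tu+\nu\Delta u-H(x,Du)+f(m)+V(x),\\
\sigma(z)&=\partial_tm-\nu\Delta m-\operatorname{div}\big(mD_pH(x,Du)\big),
\end{aligned}\tag{1.1}
$$

subject to $m=m_0$ at $t=0$ and $u=u_T$ at $t=T$.

The pair $(r,\sigma)$ is a monotone operator when $H$ is convex and $f$ is increasing. The HRF follows this operator in an artificial time $s$, in the entropic geometry that keeps $m$ positive:

$$
\begin{cases}
\partial_s\log m=-r(z)+\rho(s,t),\qquad \partial_su=-\sigma(z),\\
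m|_{t=0}=m_0,\qquad u|_{t=T}=u_T .
\end{cases}\tag{1.2}
$$

The multiplier $\rho=\int m\,r(z)\,dx$ preserves the mass.

Yan, Yang and Zhang [20] discretize (1.1) first and construct the flow afterwards. They prove global existence and convergence on every mesh on which the discrete game has a positive solution. They set the continuum flow aside because its vector field is not tangent to the endpoint constraints and projecting it is expensive [20, Section 2.1]. This leaves a question.

> Is discretizing first only a convenience, or is there no regular continuum flow for the discrete trajectories to follow?

Our starting point is to read (1.2) as a partial differential equation in $(s,t)$. Keeping only the derivatives in these two variables, and dropping $\rho$, gives

$$
\partial_s\log m+\partial_tu=0,\qquad \partial_su+\partial_tm=0. \tag{1.3}
$$

This is the $p$-system of gas dynamics with an exponential pressure law. Physical time is the Lagrangian coordinate, $u$ is the velocity, $m$ is the pressure, and the sound speed is $\sqrt m$. The endpoint conditions prescribe the pressure at one end of the gas column and the velocity at the other. The sound speed depends on the state because of the entropic geometry, and so waves can steepen.

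Our contributions are the following.

1. **The continuum limit.** Classical solutions of (1.2) are unique. They exist for short times, without any projection, for interior perturbations of a smooth solution. The discrete HRF converges to them at first order (Theorem 2.3).

2. **Breakdown near every equilibrium.** Arbitrarily small smooth perturbations of an equilibrium, or of any smooth trajectory, destroy the flow in arbitrarily short time. It cannot be continued even as a continuous entropy solution (Theorem 3.1). No growth condition on $H$ or $f$ is needed.

3. **Jumps in the discrete algorithm.** Suppose that a dense cluster of agents starts at an expensive location. Then the HRF of [20], started from the natural guess $(m_0,u_T)$, develops a jump of mesh-independent size across a single time step (Theorem 3.3).

### 1.1. Related Work on Monotone Flows and Singularity Formation

Monotone flows for stationary MFGs appear in [3]. Gomes and Yang [11] introduced the stationary HRF and proved convergence of its continuum version assuming that a global classical solution exists. Theorem 3.1 shows that the time-dependent analogue of this assumption fails. Gomes and Saúde [10] treat time-dependent finite-state games through an $H^1$ projection in time. Recent mirror methods combine Bregman steps with Sobolev norms on the value function [2, 4]. To our knowledge, neither the hyperbolic structure of (1.2) nor its breakdown has been studied. Conservation laws do arise in forward–forward MFGs [9], but there they govern the model itself, in the variables $(t,x)$.

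Gradient blow-up for (1.3) is classical [15]. That proof uses characteristics, which are not available for (1.2): the system has nonlinear diffusion in $x$, and $\rho$ couples all positions at top order. Transverse diffusion is a substantial difficulty already for Burgers' equation [6].

We follow instead the strategy of Sideris [16], who plays an integral functional against finite speed of propagation. The closest work in method is his recent extension of this strategy to entropy solutions of the Euler equations [17]. We also use the exponential test functions of [13, 21] and the relative entropy method of [7, 8]. Two ingredients are specific to our problem. A lopsided mean-zero test function removes $\rho$ while retaining the sign of the nonlinearity, and the Lasry–Lions dissipation controls the nonlinear spatial terms.

Shocks in lattices are analyzed in [19] for the integrable Toda chain and in [5] for scalar chains. Our lattice is vector valued and nonlocal in $x$, and we use neither integrability nor an assumed pointwise bound.

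### 1.2. Organization

Section 2 describes the two flows and the continuum limit. Section 3 states the breakdown results, and Section 4 concludes. The proofs are in Appendix A.

## 2. The Continuum Limit of the HRF

### 2.1. The Continuum and Discrete Flows

The following assumption holds throughout.

**Assumption 2.1.** The data $H,f,V,m_0,u_T$ are $C^\infty$, and $\nu\ge0$. The matrix $D_p^2H$ is positive definite, $f:(0,\infty)\to\mathbb R$ is nondecreasing, $m_0>0$, and $\int m_0=1$.

A *classical solution* of (1.2) on $[0,S]$ is a $C^3$ solution on $[0,S]\times[0,T]\times\mathbb T^d$ with $m>0$ and $\int m\,dx=1$. Multiplying the two equations by $m-1$ and $u$ shows that it satisfies $\mathcal L(z)=0$, where

$$
\begin{aligned}
\mathcal L(z):={}&\partial_s\int\Big(m-\log m+\frac{u^2}2\Big)dx+\partial_t\int(m-1)u\,dx\\
&+\int\Big[(m-1)\big(f(m)+V-H(x,Du)\big)+mD_pH(x,Du)\cdot Du\Big]dx .
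\end{aligned}
$$

We prove nonexistence in a much larger class.

**Definition 2.2.** A *continuous entropy solution* on $[0,S]$ is a continuous pair $z=(m,u)$ on $[0,S]\times[0,T]\times\mathbb T^d$ such that:

- $m>0$, $\int m\,dx=1$, and the endpoint conditions hold;
- $Du$, $H(x,Du)$, $D_pH(x,Du)$ and $D_pH(x,Du)\cdot Du$ are integrable;
- the equations in (1.2) hold in distributions, the first against test functions with zero spatial mean;
- $\mathcal L(z)\le0$ in distributions.

Our discrete statements concern $H=|p|^2/2$, the Hamiltonian of the time-dependent experiments in [20], with the Godunov scheme of [1]. Let $h$ be the mesh size, $\Delta t=T/N$ and $t_k=k\Delta t$. Write $\langle a,b\rangle=h^d\sum_xa(x)b(x)$, with norm $\|\cdot\|_h$. Let $[D_hU]=(D_i^+U,D_i^-U)_{i\le d}$ be the one-sided differences, and put $a^\pm=\max(\pm a,0)$. The numerical Hamiltonian and the transport operator are defined by

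$$
g(q)=\frac12\sum_{i=1}^d\big((q_{2i-1}^-)^2+(q_{2i}^+)^2\big),\qquad
\langle\mathcal B_h(U,M),W\rangle=\big\langle M,\nabla g([D_hU])\cdot[D_hW]\big\rangle .
$$

Sampled densities are always renormalized to unit mass. The slices $M_0$ and $U_N$ are the samples of $m_0$ and $u_T$. For $k=1,\dots,N$, the HRF of [20] is

$$
\frac{d}{ds}\log M_k=-r_k+\langle M_k,r_k\rangle,\qquad \frac{d}{ds}U_{k-1}=-\sigma_k, \tag{2.1}
$$

where

$$
\begin{aligned}
r_k&=\frac{U_k-U_{k-1}}{\Delta t}+\nu\Delta_hU_{k-1}-g([D_hU_{k-1}])+f(M_k)+V,\\
\sigma_k&=\frac{M_k-M_{k-1}}{\Delta t}-\nu\Delta_hM_k+\mathcal B_h(U_{k-1},M_k).
\end{aligned}
$$

Its solutions $Y=(M_k,U_k)_k$ exist for all $s\ge0$; see the comment after Lemma A.3. The truncation that gave (1.3) turns (2.1) into the Toda lattice [18],

$$
\frac{d^2}{ds^2}\log M_k=\frac{M_{k+1}-2M_k+M_{k-1}}{\Delta t^2}.
$$

### 2.2. The Smooth Regime

**Theorem 2.3 (Uniqueness, convergence and local existence).** *Let $\bar z=(\bar m,\bar u)$ be a classical solution of (1.2) on $[0,S]$.*

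*(i) It is the only continuous entropy solution with initial state $\bar z(0)$.*

*(ii) Let $H=|p|^2/2$, and start (2.1) from the samples of $\bar z(0)$. Then, with $C$ independent of the mesh,*

$$
\sup_{s\le S}\ \Delta t\sum_{k=1}^N\Big(\big\langle|M_k-\bar m(t_k)|,1\big\rangle^2+\|U_{k-1}-\bar u(t_{k-1})\|_h^2\Big)\le C(h+\Delta t)^2 .
$$

*(iii) Suppose that $\bar z$ is $C^\infty$. Let $z^0$ be a $C^\infty$ state, with positive density of unit mass, that equals $\bar z(0)$ near $t=0$ and $t=T$. Then (1.2) has a classical solution starting from $z^0$ on some interval $[0,S']$ with $S'>0$.*

## 3. Breakdown of the Flow

### 3.1. Breakdown Near Every Equilibrium

Let $\bar z$ be a $C^\infty$ solution of (1.2) on some interval $[0,S_0]$. The main example is a smooth equilibrium with positive density. Fix $t_0\in(0,T)$ and a maximum point $x_0$ of $\bar m(0,t_0,\cdot)$. Fix also nonzero functions $\theta\in C_c^\infty((-1,0))$ and $\chi\in C_c^\infty(\{|\xi|<1\})$ with values in $[0,1]$.

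**Theorem 3.1 (Finite-time breakdown).** *There are $\beta\in(0,1)$, $K\ge1$ and $\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, put*

$$
\ell=\beta\sqrt\varepsilon,\qquad S=\beta^4\varepsilon,\qquad R=\varepsilon S/K .
$$

*Then the initial state*

$$
m(0)=\bar m(0),\qquad u(0)=\bar u(0)+\varepsilon\,\theta\Big(\frac{t-t_0}R\Big)\chi\Big(\frac{x-x_0}\ell\Big)
$$

*generates a classical solution of (1.2) for a short time, but no continuous entropy solution on $[0,S]$.*

These perturbations tend to zero in $C^\alpha$ for every $\alpha<1/2$.

**Remark 3.2 (Two variants).** If $\bar m\equiv1$, the proof works with $\ell=\beta$ and $S=\beta^4$, because (A.8) below is then trivial. The perturbations are then uniformly Lipschitz. The nonexistence proof also applies to the flow without mass multiplier, which is the form displayed in [20, (2.2)]. For that flow, Definition 2.2 omits the mass constraint and allows all test functions.

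### 3.2. Jumps in the Discrete HRF

The initial states of Theorem 3.1 are specially chosen. We now take the initial guess that simply extends the endpoint data,

$$
M_k(0)=M_0,\qquad U_k(0)=U_N\qquad\text{for all }k. \tag{3.1}
$$

Its residuals are bounded uniformly in the mesh. We consider a spatial cost $V=\Lambda\phi$, with $\phi\ge0$ smooth and $\Lambda$ large, and define

$$
\widehat m_\tau=\frac{m_0e^{-\tau\phi}}{\int m_0e^{-\tau\phi}\,dx}.
$$

**Theorem 3.3 (Grid-scale jumps).** *Let $d\in\{1,2\}$, and suppose that for some $\tau_*>0$,*

$$
\Big\|\int_0^{\tau_*}(m_0-\widehat m_\tau)\,d\tau\Big\|_{L^2}^2>2\tau_*\Big(\int\phi\,m_0\,dx\Big)\Big(\int_0^{\tau_*}\|\widehat m_\tau\|_\infty^{1/2}d\tau\Big)^2. \tag{3.2}
$$

*Then there are $J,\eta,\Lambda_0>0$, and for each $\Lambda\ge\Lambda_0$ some $h_0>0$, such that the following holds whenever $\Delta t\le h\le h_0$. The solution of (2.1), (3.1) satisfies*

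$$
\|M_{k+1}(s)-M_k(s)\|_\infty>J
$$

*for some $s\le\tau_*/\Lambda$ and some $k$ with $\eta/\Lambda\le t_k<t_{k+1}\le T-\eta/\Lambda$.*

The mechanism is as follows. Away from $t=0$, the flow drains the expensive region, and the sound speed there collapses. The frozen slice $M_0$ keeps pushing momentum into the first slices. Without a jump, this momentum stays trapped in a thin layer, where it would carry more energy than is available.

**Remark 3.4 (An example).** Condition (3.2) is open and does not involve $\nu$, $f$, $T$ or $u_T$. To satisfy it, take concentric balls $B''\Subset B\Subset B'$. Let $0\le\phi\le1$ equal $1$ on $B$ and vanish outside $B'$. Let $m_0\le400$ equal $400$ on $B''$ and be at most $1$ outside $B$. Take $\tau_*=40$.

Now let $|B|\to0$ and $|B'|/|B''|\to1$. Up to factors $1+o(1)$, we have $\|\widehat m_\tau\|_\infty^{1/2}\le20e^{-\tau/2}+1$, so the right side of (3.2) is at most $80\cdot400\cdot80^2|B|<2.1\cdot10^8|B|$. The left side is at least $(400\cdot39)^2|B|>2.4\cdot10^8|B|$.

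**Remark 3.5 (Residuals and sensitivities).** Fix $\Lambda\geq\Lambda_0$ and $h\le h_0$, and let $\Delta t\to0$. Step 2 of the proof shows that the spatial terms in $\sigma_{k+1}$ are $O(\Delta t^{-1/2})$. The FP residual therefore grows from $O(1)$ to at least $J/(2\Delta t)$ in the maximum norm.

The time-$s$ map of (2.1) sends $Y(s')$ to $Y(s+s')$. Its local Lipschitz constant at (3.1) is thus at least $\|\dot Y(s)\|_\infty/\|\dot Y(0)\|_\infty\ge c/\Delta t$ at the time of the jump. This supports the choice in [20] to avoid differentiating through the forward solver.

## 4. Conclusion

The continuum HRF is a nonlinear wave system, and it describes the discrete HRF while it stays smooth. It breaks down near every smooth positive equilibrium, regardless of the viscosity and the strength of the monotonicity. Hence the global theorem of [20] has no counterpart for continuous entropy solutions of (1.2). In general, the discrete trajectories have no mesh-uniform modulus of continuity in physical time.

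These results concern transients. They do not affect convergence as $s\to\infty$ on a fixed mesh, and they do not cover implicit iterations with large steps. We have not identified the profile of the first singularity, or treated local existence for perturbations that reach the endpoints. The Toda shock problem [19] suggests that the discrete flow oscillates after breakdown, and determining its weak limit remains open.

## Appendix A. Proofs of the Main Results

For two states $z$ and $\bar z$, we write

$$
\mu=m-\bar m,\quad v=\log\frac m{\bar m},\quad w=u-\bar u,\quad \Psi(v)=\exp(v)-1-v,\quad \mathsf e=\bar m\Psi(v)+\frac{w^2}2 .
$$

We suppress the argument $x$ of $H$. Let $D_H(p,\bar p)=H(p)-H(\bar p)-D_pH(\bar p)\cdot(p-\bar p)$, and define $D_g$ likewise. The Lasry–Lions dissipation is

$$
\mathcal D=(f(m)-f(\bar m))\mu+\bar m\,D_H(Du,D\bar u)+m\,D_H(D\bar u,Du),
$$

a sum of three nonnegative terms. Taylor's formula for $a\log a$ gives

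$$
\mu^2\le2\max(m,\bar m)\,\bar m\Psi(v),\qquad\text{hence}\qquad|\mu w|\le\sqrt{\max(m,\bar m)}\;\mathsf e. \tag{A.1}
$$

We first localize the Lyapunov identity of [11, 20] in physical time.

**Lemma A.1 (Relative entropy).** *If $z$ is a continuous entropy solution and $\bar z$ is a classical solution, then*

$$
\partial_s\int\mathsf e\,dx+\partial_t\int\mu w\,dx+\int\mathcal D\,dx\le\int\partial_s\bar m\,\Psi(v)\,dx \tag{A.2}
$$

*in distributions.*

*Proof.* Put $A(z)=\partial_s\log m+r(z)$ and $B(z)=\partial_su+\sigma(z)$. For any smooth $z$, we have $\partial_s\mathsf e=\partial_s\bar m\,\Psi(v)+\mu\,\partial_sv+w\,\partial_sw$. Integration by parts in $x$ then shows that the left side of (A.2) minus the right side equals

$$
\int\big[\mu(A(z)-A(\bar z))+w(B(z)-B(\bar z))\big]dx. \tag{A.3}
$$

Since $A(\bar z)$ is constant in $x$, $B(\bar z)=0$ and $\int\mu\,dx=0$, this is

$$
\mathcal L(z)-\int\big[(\bar m-1)A(z)+\bar uB(z)\big]dx .
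$$

The identity between the first and last expressions uses only the Leibniz rule with a smooth factor, because the terms nonlinear in $z$ match. It therefore holds in distributions for the given $z$. The last integral vanishes by the weak formulation, and $\mathcal L(z)\le0$. ∎

Next we show that a continuous disturbance cannot outrun the sound speed of the background.

**Lemma A.2 (Speed of propagation).** *In Lemma A.1, suppose that $z(0)=\bar z(0)$ for $t\notin[t_-,t_+]$. Let $c'>0$ satisfy $[t_--c'S,t_++c'S]\subset(0,T)$, and suppose that $\bar m<c'^2$ for $t$ in this interval and $s\le S$. Then $z(s)=\bar z(s)$ for $t\notin[t_--c's,t_++c's]$ and $s\le S$.*

*Proof.* Let $s_1$ be the largest time up to which the claim holds, and suppose that $s_1<S$. At $s=s_1$, we have $m=\bar m$ on the two moving edges. By continuity, $\max(m,\bar m)\le c'^2$ on these edges for slightly larger $s$.

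Integrate (A.2) over the exterior of the moving interval. The flux vanishes at $t=0$, where $\mu=0$, and at $t=T$, where $w=0$. By (A.1), the contributions of the moving edges have the favorable sign. Gronwall's inequality gives $\mathsf e=0$ in the exterior beyond $s_1$, a contradiction. ∎

For the discrete version, let $\bar Y(s)$ be any $C^1$ path with positive densities of unit mass. Its endpoint slices need not be the prescribed ones. Its defects are

$$
a_k=\frac d{ds}\log\bar M_k+r_k(\bar Y)\quad(\text{modulo spatial constants}),\qquad b_k=\frac d{ds}\bar U_{k-1}+\sigma_k(\bar Y).
$$

Define $\mu_k,v_k,w_k$ as above. With $q=[D_hU_{k-1}]$ and $\bar q=[D_h\bar U_{k-1}]$, set

$$
\mathsf e_k=\langle\bar M_k,\Psi(v_k)\rangle+\tfrac12\|w_{k-1}\|_h^2,\qquad \Phi_k=\langle\mu_k,w_k\rangle,
$$

$$
\mathcal D_k=\langle f(M_k)-f(\bar M_k),\mu_k\rangle+\langle\bar M_k,D_g(q,\bar q)\rangle+\langle M_k,D_g(\bar q,q)\rangle .
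$$

**Lemma A.3 (Discrete relative entropy).** *If $Y$ solves (2.1), then*

$$
\dot{\mathsf e}_k+\frac{\Phi_k-\Phi_{k-1}}{\Delta t}+\mathcal D_k=\langle\dot{\bar M}_k,\Psi(v_k)\rangle-\langle\mu_k,a_k\rangle-\langle w_{k-1},b_k\rangle. \tag{A.4}
$$

*The last two terms are bounded by $\sqrt{2\mathsf e_k}\,(\|a_k\|_\infty+\|b_k\|_h)$.*

*Proof.* Differentiate $\mathsf e_k$. Spatial constants drop out because $\langle\mu_k,1\rangle=0$. The Laplacians cancel, and the definition of $\mathcal B_h$ produces $\mathcal D_k$. The time differences combine as

$$
\langle\mu_k,w_k-w_{k-1}\rangle+\langle w_{k-1},\mu_k-\mu_{k-1}\rangle=\Phi_k-\Phi_{k-1}.
$$

The final bound follows from Pinsker's inequality $\langle|\mu_k|,1\rangle^2\le2\langle\bar M_k,\Psi(v_k)\rangle$. ∎

Taking $\bar Y\equiv Y(0)$ and summing (A.4) bounds $U$ and $\log M$ on bounded intervals of $s$. Thus (2.1) is globally solvable. The lemma and this consequence also hold, without fluxes, for the *stationary* flow obtained by deleting the time differences from (2.1).

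We record two properties of the Godunov flux. First, $D_g(q,\bar q)\ge\frac12|\nabla g(q)-\nabla g(\bar q)|^2$, as one checks coordinatewise. Each forward difference enters once through its positive part and once through its negative part. Hence

$$
\mathcal D_k\ge\tfrac14\min\bar M_k\,\|D^+w_{k-1}\|_h^2+\tfrac12\big\langle M_k,|\nabla g(q)-\nabla g(\bar q)|^2\big\rangle. \tag{A.5}
$$

Second, summation by parts gives

$$
\mathcal B_h(U,M)=-\sum_iD_i^-\Big(M\,D_i^+U+h\,(D_i^+M)(D_i^+U)^+\Big). \tag{A.6}
$$

The positive part is Lipschitz. On samples of $C^3$ functions, (A.6) therefore equals $-\operatorname{div}(mDu)+O(h)$ uniformly.

The last lemma supplies smooth solutions. Let $\Omega$ be either $(\mathbb R/2T\mathbb Z)\times\mathbb T^d$ or $\mathbb T^d$, with $\partial_t=0$ in the second case. Put $n=d+10$.

**Lemma A.4 (Smooth solutions).** *Let $\Lambda\ge1$, and let $\widehat z=(\widehat m,\widehat u)$, $a$, $b$ be smooth on $[0,\tau_*/\Lambda]\times\Omega$, with $\widehat m>0$ and $\int\widehat m\,dx=1$. Suppose that $\widehat m$, $1/\widehat m$, $\widehat u$, $a$, $b$ and $\Lambda^{-1}\partial_s\widehat m$ are bounded in $C^{n+2}(\Omega)$, uniformly in $s$ and $\Lambda$. For $z=\widehat z+(\mu,w)$, consider*

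$$
\partial_s\log\frac m{\widehat m}+r(z)-r(\widehat z)=a+\rho,\qquad \partial_sw+\sigma(z)-\sigma(\widehat z)=b,\qquad\int\mu\,dx=0, \tag{A.7}
$$

*where $\rho$ is an unknown independent of $x$.*

*(i) For smooth initial data with $m>0$ and unit mass, there is a $C^3$ solution for a short time.*

*(ii) For $(\mu,w)(0)=0$ and large $\Lambda$, there is a $C^3$ solution on $[0,\tau_*/\Lambda]$ with $\|(\mu,w)\|_{H^n}\le C\Lambda^{-1/2}$.*

*Proof.* The first equation reads $m^{-1}\partial_s\mu+\partial_tw+\nu\Delta w=G+\rho$, where

$$
G=H(Du)-H(D\widehat u)-f(m)+f(\widehat m)+a+\frac{\mu\,\partial_s\widehat m}{m\widehat m}.
$$

Apply Galerkin's method to this form of the system, using trigonometric polynomials, with zero spatial mean in the case of $\mu$. The trial spaces are invariant under differentiation, and $\rho$ drops out. Set

$$
\mathcal N=\sum_{|\alpha|\le n}\int_\Omega\Big(\frac{(\partial^\alpha\mu)^2}m+(\partial^\alpha w)^2\Big),\qquad X=\|D_xw\|_{H^n}.
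$$

We work while $\mathcal N\le C_0$ and $C_0^{-1}\le m\le C_0$. Constants may depend on $C_0$, but not on $\Lambda$ or the Galerkin dimension.

The Sobolev product and composition estimates give $\|G\|_{H^n}\le C(1+X+\Lambda\sqrt{\mathcal N})$. They also give $\|[\partial^\alpha,m^{-1}]F\|_{L^2}\le C\|F\|_{H^{|\alpha|-1}}$ for $1\le|\alpha|\le n$. Testing with $\partial^{2\alpha}\partial_s\mu$ and inducting on $|\alpha|$, we obtain

$$
\|\partial_s\mu\|_{H^j}\le C\|G-\partial_tw-\nu\Delta w\|_{H^j}\qquad(j\le n-1).
$$

Consequently $\|\partial_s\mu\|_{H^{n-1}}\le C(1+X+\Lambda\sqrt{\mathcal N})$. Using also the equation for $w$, we get $\|\partial_s(\mu,w)\|_{H^{n-2}}\le C\Lambda$. In particular, $|\partial_sm|\le C\Lambda$.

Now test the two equations with $(-1)^{|\alpha|}\partial^{2\alpha}\mu$ and $(-1)^{|\alpha|}\partial^{2\alpha}w$, and add. The terms containing $\partial_t$ and $\nu\Delta$ cancel. Moreover,

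$$
\partial^\alpha\big[mD_pH(Du)-\widehat mD_pH(D\widehat u)\big]-mD_p^2H(Du)\,D\partial^\alpha w
$$

contains derivatives of $(\mu,w)$ of order at most $n$ and is bounded in $L^2$. Since $Du$ is bounded and $D_p^2H>0$, we get $\dot{\mathcal N}+X^2/C\le C(1+X+\Lambda\mathcal N)$, and so

$$
\dot{\mathcal N}\le C(1+\Lambda\mathcal N).
$$

Choose $C_0$ so that the working bounds hold strictly at $s=0$. They then persist for a short time. In case (ii), we have $\mathcal N\le(e^{C\tau_*}-1)/\Lambda$. If also $2/C_0\le\widehat m\le C_0/2$, the bounds therefore persist up to $\tau_*/\Lambda$ for large $\Lambda$.

By Arzelà–Ascoli, a subsequence converges in $C_sH^{n-1}$ to a solution. The equations place it in $C_s^jH^{n-1-2j}$ for $j\le3$, and hence in $C^3$. ∎

### Proof of Theorem 2.3

(i) Integrate (A.2) over $[0,T]$ and apply Gronwall's inequality.

(ii) Let $\bar Y$ consist of the samples of $\bar z$. The normalizing factors are $1+O(h)$ in $C^1$. By Taylor's formula and (A.6), the defects are $O(h+\Delta t)$, and $\Phi_0=\Phi_N=0$. By (A.4), $E=\Delta t\sum_k\mathsf e_k$ satisfies $\dot E\le CE+C(h+\Delta t)^2$ with $E(0)=0$. Gronwall's and Pinsker's inequalities give the claim.

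(iii) Choose a smooth $2T$-periodic map $\pi:\mathbb R\to(0,T)$ that is the identity near the $t$-support of $z^0-\bar z(0)$. Apply Lemma A.4(i) with $\widehat z(s,t,x)=\bar z(s,\pi(t),x)$, with $a=b=0$, and with initial perturbation $z^0-\bar z(0)$ extended by zero.

By (A.3), the solution satisfies (A.2) with $\widehat z$ in place of $\bar z$. The densities are bounded, so (A.1) shows that the support of $(\mu,w)$ spreads in $t$ at finite speed. For a short time it stays where $\pi(t)=t$. Then $\bar z+(\mu,w)$ solves (1.2). ∎

### Proof of Theorem 3.1

Short-time existence is Theorem 2.3(iii). Suppose that a continuous entropy solution exists on $[0,S]$. We show that a moment of the disturbance, measured just behind its front, grows beyond what the entropy allows.

Put $c^2=\bar m(0,t_0,x_0)$ with $c>0$, and $c'=c+\delta\varepsilon$. We choose $K$ large, and then $\delta$, $\beta$, $\varepsilon$ small, in this order. The positive constants $C,c_1,c_2,c_3$ are independent of all four parameters, while $C_\delta$ may depend on $\delta$.

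**Step 1: Localization.** For $s\le S$ and $|t-t_0|\le R+c'S$, we have $\bar m\le c^2+CS$. Since $x_0$ is a critical point, we also have $|\bar m-c^2|\le C(S+|x-x_0|^2)$. For small $\beta$, it follows that on this range

$$
\bar m<c'^2\ \text{ for all }x,\qquad|\bar m-c^2|\le\delta\varepsilon\ \text{ for }|x-x_0|\le\ell\delta^{-1/d}. \tag{A.8}
$$

By Lemma A.2, $(v,w)$ is supported in $t_0-R-c's\le t\le t_0+c's$.

Introduce the variables

$$
\tau=\frac sR\in\Big[0,\frac K\varepsilon\Big],\qquad y=\frac{t-t_0-c's}R,\qquad\xi=\frac{x-x_0}\ell .
$$

Let $[F]=\iint e^yF\,d\xi\,dy$, where the integral is over $|\xi|\le\delta^{-1/d}$ and the above range of $t$, on which $y\le0$.

The initial relative entropy is at most $C\varepsilon^2R\ell^d$. Integrating (A.2) therefore gives

$$
[\mathsf e]\le C\varepsilon^2,\qquad\int_0^S[\mathcal D]\,ds\le C\varepsilon^2. \tag{A.9}
$$

Pointwise, $|v|+|\mu|+|w|\le C(\sqrt{\mathsf e}+\mathsf e)$. Hence, for any function $\zeta(\xi)$,

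$$
\big[|\zeta|(|v|+|\mu|+|w|)\big]\le C\big(\varepsilon\|\zeta\|_{L^2}+\varepsilon^2\|\zeta\|_\infty\big). \tag{A.10}
$$

**Step 2: The dissipation controls the nonlinear terms.** Put

$$
\mathcal S=|f(m)-f(\bar m)|+|H(Du)-H(D\bar u)|+m|D_pH(Du)-D_pH(D\bar u)|.
$$

We claim that for all $\vartheta>0$ below a threshold depending only on $\bar z$,

$$
\mathcal S\le C\big(\mathcal D/\vartheta+\vartheta(1+m)\big).
$$

For the first term, treat the cases $|\mu|\le\vartheta$ and $|\mu|>\vartheta$ separately.

For the second, write $p=Du$ and $\bar p=D\bar u$. Since $\bar p$ is bounded, $D_H(p,\bar p)\ge C^{-1}\min(|p-\bar p|^2,|p-\bar p|)$. Thus $|p-\bar p|\le\vartheta+CD_H(p,\bar p)/\vartheta$. It remains to note that $|H(p)-H(\bar p)|\le D_H(p,\bar p)+C|p-\bar p|$.

For the third, let $|p'|=\vartheta$. Bound $H(\bar p+p')$ from below by the tangent plane at $p$, and from above by Taylor's formula at $\bar p$. This gives

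$$
(D_pH(p)-D_pH(\bar p))\cdot p'\le D_H(\bar p,p)+C\vartheta^2 .
$$

Maximizing over $p'$ proves the claim.

Take $\vartheta=\varepsilon/\sqrt S$, which tends to zero with $\varepsilon$. By (A.10), $[1+m]\le C_\delta$. With (A.9), we obtain

$$
\int_0^S[\mathcal S]\,ds\le C_\delta\,\varepsilon\sqrt S. \tag{A.11}
$$

**Step 3: Two moments.** The function

$$
\varphi(\xi)=\chi(\xi)-\delta\chi(\delta^{1/d}\xi)
$$

has mean zero, and $\|\varphi\|_{L^2}+\|\varphi\|_\infty\le C$. Define $P=[\varphi v]$ and $Q=[\varphi w]$. By (A.10),

$$
|P|+|Q|\le C\varepsilon. \tag{A.12}
$$

Subtract the equations for $\bar z$ from those for $z$, and test with $e^y\varphi$. The multipliers drop out. With primes on $P$ and $Q$ denoting $d/d\tau$, we get

$$
P'=-c'P+Q+RI_1,\qquad Q'=-c'Q+[\varphi\mu]+RI_2,
$$

where

$$
\begin{aligned}
I_1&=-\nu\ell^{-2}[w\Delta\varphi]+\big[\varphi\big(H(Du)-H(D\bar u)-f(m)+f(\bar m)\big)\big],\\
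I_2&=\nu\ell^{-2}[\mu\Delta\varphi]-\ell^{-1}\big[D\varphi\cdot\big(mD_pH(Du)-\bar mD_pH(D\bar u)\big)\big].
\end{aligned}
$$

By (A.10) and (A.11), for small $\beta$,

$$
\int_0^S(|I_1|+|I_2|)\,ds\le C_\delta\,\varepsilon\Big(\frac S{\ell^2}+\frac{\sqrt S}\ell\Big)\le C_\delta\beta\varepsilon\le\delta\varepsilon .
$$

The source of growth is the identity $\mu=\bar mv+\bar m\Psi(v)$. Together with (A.8)–(A.10), it gives

$$
[\varphi\mu]=c^2P+\mathcal G+O(\delta\varepsilon^2),\qquad\mathcal G:=[\chi\bar m\Psi(v)]\ge0 .
$$

Here the second term of $\varphi$ changes $[\varphi\bar m\Psi(v)]$ by at most $\delta[\mathsf e]$. Replacing $c'$ by $c$ costs another $O(\delta\varepsilon^2)$. Therefore

$$
P'=-cP+Q+\mathcal R_1,\qquad Q'=-cQ+c^2P+\mathcal G+\mathcal R_2,\qquad\int_0^{K/\varepsilon}(|\mathcal R_1|+|\mathcal R_2|)\,d\tau\le CK\delta\varepsilon .
$$

**Step 4: Growth.** Let $Z=cP+Q$. Then $Z'=\mathcal G+c\mathcal R_1+\mathcal R_2$. Initially $P=0$, and $Q=\varepsilon\int e^y\theta\,dy\int\varphi\chi\,d\xi\ge2c_1\varepsilon$ for small $\delta$. If $K\delta$ is small, it follows that

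$$
Z(\tau)\ge c_1\varepsilon+\int_0^\tau\mathcal G. \tag{A.13}
$$

Next, $P'+2cP=Z+\mathcal R_1$. So for $\tau\ge1$,

$$
P\ge\frac{1-e^{-2c}}{2c}\,c_1\varepsilon-CK\delta\varepsilon .
$$

By (A.10), $[\chi v]\ge P-C\sqrt\delta\,\varepsilon$. Hence $[\chi v]\ge c_2\varepsilon$ for $\tau\ge1$ and small $\delta$. Since $\Psi(v)\ge(v^+)^2/2$, the Cauchy–Schwarz inequality gives $\mathcal G\ge c_3\varepsilon^2$ for $\tau\ge1$.

Now (A.13) yields $Z(K/\varepsilon)\ge c_3K\varepsilon/2$. For large $K$, this contradicts (A.12). ∎

### Proof of Theorem 3.3

Put $S=\tau_*/\Lambda$ and $\zeta=\int_0^{\tau_*}(m_0-\widehat m_\tau)\,d\tau$. By (3.2), we can fix $\eta>0$ such that

$$
\|\zeta\|_{L^2}^2>2\tau_*\Gamma^2\int\phi\,m_0,\qquad\Gamma:=5\eta+(1+\eta)^2\int_0^{\tau_*}\big(\|\widehat m_\tau\|_\infty+2\eta\big)^{1/2}d\tau. \tag{A.14}
$$

Choose $\lambda>0$, then an integer $j\ge1$, and then $J$, so that

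$$
e^\lambda-1\le(1+\eta)\lambda,\qquad1-2e^{-\lambda j}\ge(1+\eta)^{-2},\qquad J=\frac\eta{4j}.
$$

Constants $C$ are independent of $\Lambda$, $h$ and $\Delta t$. We take $\Lambda$ large, and then $h$ small, always with $\Delta t\le h$. The symbol $o(1)$ refers to this iterated limit and is uniform in $s\le S$.

**Step 1: The flow away from the endpoints.** Apply Lemma A.4(ii) on $\mathbb T^d$ with $\widehat z=(\widehat m_{\Lambda s},u_T)$ and

$$
a=-\nu\Delta u_T+H(Du_T)-f(\widehat m_{\Lambda s}),\qquad b=-\sigma(\widehat z).
$$

We have $\partial_s\log\widehat m_{\Lambda s}=-\Lambda\phi$ up to a spatial constant. The lemma therefore gives a $t$-independent solution $z^b$ of the two equations in (1.2). It lies within $C\Lambda^{-1/2}$ of $\widehat z$ in $C^3(\mathbb T^d)$, and $|\partial_s\log m^b|\le C\Lambda$. Its samples $(M^b,U^b)$ have defects at most $Ch$, because $V$ is sampled exactly.

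Let $(\bar M,\bar U)$ solve the stationary discrete flow from $(M_0,U_N)$. Lemma A.3, with reference path $(M^b,U^b)$, gives

$$
\dot{\mathsf e}+\mathcal D\le C\Lambda\mathsf e+Ch\sqrt{\mathsf e}\le C\Lambda\mathsf e+Ch^2/\Lambda .
$$

Hence $\sup_{s\le S}\mathsf e+\int_0^S\mathcal D\le Ch^2/\Lambda^2$. Each node has weight $h^d\ge h^2$, so these bounds control nodal values. Using also (A.5), we get

$$
\|\bar M-\widehat m_{\Lambda s}\|_\infty+\|\bar U-u_T\|_\infty=o(1),\qquad\int_0^SX^2\,ds\le\frac C{\Lambda^2}, \tag{A.15}
$$

where $X=\|D^+(\bar U-U^b)\|_\infty$. The equation for $\bar M$ shows that $\Theta:=\|\frac d{ds}\log\bar M\|_\infty\le C(\Lambda+X/h+X^2)$. Therefore

$$
\int_0^S\Theta\,ds\le C+\frac C{\Lambda^{3/2}\Delta t}. \tag{A.16}
$$

**Step 2: The available energy.** Apply Lemma A.3 to $Y$ with the constant reference path (3.1), and mark the resulting quantities with a superscript $0$. The defects are $a_k=\Lambda\phi+O(1)$ and $b_k=O(1)$. Since $\phi M_k\ge0$,

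$$
\dot{\mathsf e}^0_k+\frac{\Phi_k^0-\Phi_{k-1}^0}{\Delta t}+\mathcal D_k^0\le\Lambda\langle\phi,M_0\rangle+C+\mathsf e_k^0,\qquad\Phi_0^0=\Phi_N^0=0. \tag{A.17}
$$

Summing gives $\Delta t\sum_k\mathsf e_k^0\le C$ on $[0,S]$. In particular, $\|U_k\|_h\le C\Delta t^{-1/2}$.

**Step 3: Without a jump, the disturbance is confined.** Let $I=\{k:\eta/\Lambda\le t_k\le T-\eta/\Lambda\}$. Suppose, for a contradiction, that

$$
\|M_{k+1}-M_k\|_\infty\le J\qquad\text{whenever }k,k+1\in I\text{ and }s\le S. \tag{A.18}
$$

Use the reference path all of whose slices equal $(\bar M,\bar U)$. Its defects vanish, and $\mathsf e_k(0)=0$. By Step 2, $|\Phi_k|\le2\|w_k\|_\infty\le C\Delta t^{-3/2}$. Define

$$
\kappa(s)=\|\widehat m_{\Lambda s}\|_\infty+2\eta,\qquad\gamma(s)=\frac{2\eta}\Lambda+(1+\eta)^2\int_0^s\sqrt\kappa,\qquad\varpi=\exp\Big(-\frac{\lambda\eta}{\Lambda\Delta t}\Big).
$$

With $k_*=\lfloor N/2\rfloor$, set

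$$
\omega_k=\exp\Big(\lambda\Big(k_*-|k-k_*|-\frac{\gamma(s)}{\Delta t}\Big)\Big),\qquad W=\Delta t\sum_{k=1}^N\omega_k\mathsf e_k .
$$

Note that $\omega_k\le\varpi$ for $k\notin I$. We work on the maximal interval $[0,s_1]\subset[0,S]$ on which $\max\mu_{k_*}\le\eta/2$.

Fix a spatial node, and call $k\in I$ *high* if $\mu_k>\eta$ at that node. By (A.18), a high index satisfies $|k-k_*|>2j$. Let $k'$ be the index $j$ steps closer to $k_*$. The map $k\mapsto k'$ sends the high indices injectively into $I$, and $\mu_{k'}\ge\mu_k-\eta/4\ge\frac34\mu_k$. Thus

$$
\omega_k\mu_k^2\le2e^{-\lambda j}\omega_{k'}\mu_{k'}^2 .
$$

The high indices therefore contribute at most the fraction $2e^{-\lambda j}$ of $\sum_I\omega_k\mu_k^2$. At the other indices, $\max(M_k,\bar M)\le\kappa$ by (A.15). Applying (A.1) there and summing over the nodes gives

$$
\sum_{k\in I}\omega_k\|\mu_k\|_h^2\le2\alpha^2\sum_{k\in I}\omega_k\langle\bar M,\Psi(v_k)\rangle,\qquad\alpha:=(1+\eta)\sqrt\kappa .
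$$

Next, $|\omega_{k+1}-\omega_k|=(e^\lambda-1)\min(\omega_k,\omega_{k+1})$ and $|\Phi_k|\le\|\mu_k\|_h^2/(2\alpha)+\alpha\|w_k\|_h^2/2$. It follows that

$$
\sum_{k\in I}|\omega_{k+1}-\omega_k|\,|\Phi_k|\le(e^\lambda-1)\,\alpha\,\frac W{\Delta t}\le\frac{\lambda\dot\gamma}{\Delta t}W .
$$

Multiply (A.4) by $\Delta t\,\omega_k$ and sum by parts. The fluxes with $k\in I$ are absorbed by the derivative of the weights. The remaining fluxes, including those at the two ends, total at most $C\Delta t^{-5/2}\varpi\le1$. Hence $\dot W\le\Theta W+1$ with $W(0)=0$. By (A.16), $W\le\varpi^{-1}$ for large $\Lambda$ and small $\Delta t$.

Suppose that $\min(t_k,T-t_k)\ge\gamma(S)+2\eta/\Lambda$. Then $\omega_k\ge e^{-\lambda}\varpi^{-2}$, and so

$$
h^{-d}\mathsf e_k\le e^\lambda\Delta t^{-3}\varpi=o(1). \tag{A.19}
$$

For such $k$, both $\mu_k$ and $w_{k-1}$ are $o(1)$ at every node. This applies to $k_*$, which forces $s_1=S$.

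**Step 4: The trapped momentum is too large.** Let $L=\Gamma/\Lambda=\gamma(S)+3\eta/\Lambda$ and $k_1=\lfloor L/\Delta t\rfloor$. Apply (A.19) to $k_1$ and $k_1+1$, and use (A.15). We find

$$
M_{k_1}=\widehat m_{\Lambda s}+o(1),\qquad U_{k_1}=u_T+o(1),\qquad\Phi_{k_1}^0=o(1).
$$

Let $E=\Delta t\sum_{k=1}^{k_1}\mathsf e_k^0$. Summing (A.17) over $k\le k_1$ and integrating gives

$$
E(S)+\int_0^S\Delta t\sum_{k=1}^{k_1}\mathcal D_k^0\,ds\le\frac1\Lambda\Big(\tau_*\Gamma\int\phi\,m_0+o(1)\Big). \tag{A.20}
$$

The momentum $P=\Delta t\sum_{k=1}^{k_1}\langle\zeta,U_{k-1}-U_N\rangle$ satisfies $P(0)=0$ and

$$
\dot P=\langle\zeta,M_0-M_{k_1}\rangle+\Delta t\sum_{k=1}^{k_1}\big\langle M_k,\ \nu\Delta_h\zeta-\nabla g([D_hU_{k-1}])\cdot[D_h\zeta]\big\rangle .
$$

By (A.5), each summand is bounded in absolute value by $C(1+(\mathcal D_k^0)^{1/2})$. By (A.20), the integral of the last term over $[0,S]$ is then bounded by $C(LS+\sqrt{LS/\Lambda})\le C\Lambda^{-3/2}$. The definition of $\zeta$ gives

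$$
\Lambda P(S)=\|\zeta\|_{L^2}^2+o(1).
$$

Finally, the Cauchy–Schwarz inequality gives $P(S)^2\le2L\|\zeta\|_h^2E(S)$. Together with (A.20), this yields

$$
\|\zeta\|_{L^2}^2\le2\tau_*\Gamma^2\int\phi\,m_0+o(1),
$$

contradicting (A.14). Hence (A.18) fails. ∎
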